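\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\dH}{\mathrm{d}_H}
\newcommand{\e}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Proof of Hellinger Localization via Pointwise Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $m$ independent trajectories of length $T$, one expects maximum likelihood
to recover the parameters of a process with squared error of order $1/(mT)$,
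whether or not the process mixes. Shekhtman, Zhou, Ziemann, Matni, and Tu
established such rates through their Hellinger localization framework. Its main
theorem bounds the Hellinger error of a discretized maximum likelihood estimator
and, for log-concave families, of every parameter between the estimator and the
truth. We prove this theorem by integrating two elementary pointwise
inequalities. The proof gives smaller bounds and allows coarser discretizations.
We also give a short proof of the companion result that converts Hellinger
distance into Fisher-weighted parameter error, and show that its hypothesis on
the variation of the Fisher information is unnecessary. This removes one of the
five steps of the framework.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sequential data often comes as many independent runs of one process. Treating
each of the $m$ runs as a single observation makes i.i.d.\ theory available, but
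appears to waste the $T$ time steps within a run. Blocking arguments recover part
of this loss, provided that the process mixes.

Shekhtman et al.~\cite{SZZMT} showed that the first approach need not be wasteful.
Their main theorem \cite[Theorem~3.6]{SZZMT} controls the squared Hellinger
distance between the estimated and true path measures at rate $1/m$, up to an
entropy factor. A deterministic companion \cite[Proposition~3.9]{SZZMT} compares
this distance with the quadratic form of the trajectory-level Fisher information
(FI), which typically grows like $T$. Together they yield finite-sample $1/(mT)$
rates for a discretized maximum likelihood estimator (MLE).

The original proof of the main theorem has several stages. The data is first
assumed to come from an element of the cover. An exponential martingale
inequality is applied under this surrogate law, the bound is re-centered at the
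truth, and the result is moved to the true law through total variation. For
log-concave families, all of this is done a second time, with an additional grid
on the segment and a four-term triangle inequality.

In this work, we prove both results from first principles, using three
observations.
\begin{enumerate}[label=(\roman*)]
\item The inequality $P\le(\sqrt P-\sqrt Q)^2+2\sqrt{PQ}$, integrated over the
failure event, bounds the error of the estimator directly under the true law.
\item In a log-concave family, the AM--GM inequality shows that the squared
Hellinger distance along a segment never exceeds twice its value at the far
endpoint. The second half of the theorem is thus a deterministic consequence of
the first.
\item The moment conditions of \cite{SZZMT} say that the curve of square-root
densities has acceleration at most a constant times its squared speed. If such a
curve stays in a small ball, then its speed is nearly constant. Its speed is half
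the Fisher norm of the parameter error, so the FI matrix needs no separate
perturbation analysis.
\end{enumerate}
Observations (i) and (ii) prove the main theorem, and (iii) proves its companion.
We do not repeat the model-specific computations in the four case studies of
\cite{SZZMT}, which are applications of these two results.

\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework}
recalls the statements of \cite{SZZMT}, proves them in strengthened form, and
derives the parameter recovery bound. Section~\ref{sec:case} treats one example,
and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:zeros} deals with
densities that vanish at some parameters.

\section{Related Work}
\label{sec:related}

We start with Hellinger bounds for likelihood methods. The setting, the estimator,
and the statements we reprove are due to \cite{SZZMT}, as is the idea of taking
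the cover so fine that the $m$-fold product of one element is close to the law of
the data. We know of no other proof of their theorem. Bounding a likelihood
comparison by a power of the Hellinger affinity and summing over a finite model is
classical \cite{LeCam,BarronCover,Birge}, and we use it too. Standard treatments
pay for discretization in Kullback--Leibler divergence
\cite{Zhang,BrindaKlusowski} or through pointwise domination of densities
\cite{FosterBlockMisra}; the latter route is also taken in recent work on many
trajectories of a hidden Markov model \cite{Pham}. A Hellinger cover provides
neither kind of control. Estimators built from robust tests do work with Hellinger
covers \cite{LeCam,Birge,BBS}, but they are different from the MLE. Observation
(i) is a relative of the Hellinger change-of-measure inequalities found, e.g., in
\cite[Appendix~A]{FKQR}. Our modification is to keep the cross term $\sqrt{PQ}$
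and to use the optimality of the estimator inside it.

Next, the AM--GM step in (ii) is a pointwise form of the known comparison between
R\'enyi divergences of orders in $(0,1)$ \cite[Theorem~16]{vEH}. We have not seen
it combined with log-concavity to control a segment of parameters.

Finally, (iii) rests on the classical picture of a model as a surface of
square-root densities whose metric is the Fisher information \cite{Rao,IH}. Like
the proof in \cite{SZZMT}, ours is a second-order Taylor argument, and it uses the
same formula for the second derivative of $\sqrt{p_\theta}$. We expand the curve
itself, whereas they expand the squared distance. The principle that a local norm
which bounds its own derivative is nearly constant on small balls comes from
self-concordance \cite{NN}, and is applied to $M$-estimation in
\cite{Bach,OstrovskiiBach}. None of the results cited in this section is invoked in
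our proofs.

\section{Problem Setup and General Framework}
\label{sec:framework}

\paragraph{Notation.}
We write $\norm{x}_A^2=x^\top Ax$, and $\conv\{\theta_0,\theta_1\}$ for the segment
of points $\theta_s:=(1-s)\theta_0+s\theta_1$, $s\in[0,1]$. Unlabeled integrals and
the norm $\norm{\cdot}_{L^2}$ refer to the $\sigma$-finite dominating measure. The
affinity and the Hellinger distance of two densities are given by
\[
\rho(p,q):=\int\sqrt{pq},\qquad
\dH^2(p,q):=\int(\sqrt p-\sqrt q)^2=2\bigl(1-\rho(p,q)\bigr).
\]
By Tonelli's theorem, $\rho(p^{\otimes m},q^{\otimes m})=\rho(p,q)^m$. A parameter
appearing as an argument of $\rho$ or $\dH$ stands for its density.

\subsection{Maximum Likelihood Estimation from Many Trajectories}
\label{sec:setup}

We work in the setting of \cite{SZZMT}. Let
$\calP=\{p_\theta\mid\theta\in\Theta\}$, $\Theta\subseteq\R^d$, be a family of
densities for a trajectory $z=z_{1:T}$. We observe independent trajectories
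$z^{(1)},\dots,z^{(m)}$ with density $p_\star=p_{\theta_\star}$. The set $\Theta$
contains $\conv\{\theta_\star,\theta\}$ for each $\theta\in\Theta$, and
$\theta\mapsto p_\theta(z)$ is $C^2$ on a neighborhood of $\Theta$ for a.e.\ $z$.
The FI matrix and its normalization are
\[
\calI(\theta):=\E_{p_\theta}\bigl[\nabla\log p_\theta\,(\nabla\log p_\theta)^\top\bigr],
\qquad \bar\calI(\theta):=\calI(\theta)/T,
\]
and there is a matrix $\calI_{\max}\succ0$ with
$\calI(\theta)\preceq\calI_{\max}$ on $\Theta$. The family is \emph{log-concave}
if $\Theta$ is convex and $p_{\theta_s}\ge p_{\theta_0}^{1-s}p_{\theta_1}^s$ a.e.,
for all $\theta_0,\theta_1\in\Theta$ and $s\in(0,1)$.

\paragraph{The estimator.}
A subset of $\calP$ is a \emph{Hellinger $\e$-cover} if, for each
$\theta\in\Theta$, it contains some $p_{\theta'}$ with $\dH(\theta,\theta')\le\e$.
It is a \emph{max FI $\e$-cover} if the same holds with
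$\norm{\theta-\theta'}_{\calI_{\max}}\le\e$. Let $\calP_\e$ be a smallest cover of
either type, and let $N:=|\calP_\e|$. We take $N$ finite, since the bounds are
otherwise vacuous. The discretized MLE is any measurable choice of
\[
\hat p=p_{\hat\theta}\in\operatorname*{arg\,max}_{q\in\calP_\e}\ \prod_{i=1}^m q(z^{(i)}).
\]
For a failure probability $\delta\in(0,1)$, we abbreviate $L:=\log(2N/\delta)$.

\paragraph{The main theorem of \cite{SZZMT}.}
Let $0\le\e\le\delta/(2\sqrt{2m})$. Part (a) of \cite[Theorem~3.6]{SZZMT} states
that, for either type of cover, with probability at least $1-\delta$,
\begin{equation}\label{eq:old_a}
\dH^2(\hat\theta,\theta_\star)\le\frac{4L}{m}+2\e^2.
\end{equation}
Part (b) states that, for a log-concave family and a max FI cover, with
probability at least $1-\delta$,
\begin{equation}\label{eq:old_b}
\sup_{\theta\in\conv\{\theta_\star,\hat\theta\}}\dH^2(\theta,\theta_\star)
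\le\inf_{\eta>0}\left\{\frac6m\left(L+\log\left\lceil\frac1{2\eta}\right\rceil\right)
+\frac{3\eta^2}{4}\mathrm{diam}^2(\Theta)+3\e^2\right\},
\end{equation}
where the diameter is measured in $\norm{\cdot}_{\calI_{\max}}$.

\subsection{Analyzing the MLE via Square-Root Densities}

Given a segment $\conv\{\theta_0,\theta_1\}\subseteq\Theta$, we put
$\Delta:=\theta_1-\theta_0$, $h_s:=\sqrt{p_{\theta_s}}$, and
$\ell_s:=\log p_{\theta_s}$. Dots denote derivatives in $s$ at a fixed
$z$.\footnote{As in \cite{SZZMT}, we differentiate as if the support of $p_\theta$
did not depend on $\theta$. Appendix~\ref{sec:zeros} shows that the same
computations are valid when it does.} Since $\dot h_s=\frac12\dot\ell_sh_s$, the
curve $s\mapsto h_s$ has speed
\begin{equation}\label{eq:speed}
v(s):=\norm{\dot h_s}_{L^2}=\tfrac12\norm{\Delta}_{\calI(\theta_s)}.
\end{equation}
Minkowski's integral inequality, applied to $h_1-h_0=\int_0^1\dot h_s\,\rmd s$,
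gives the familiar bound
\begin{equation}\label{eq:length}
\dH(\theta_0,\theta_1)\le\int_0^1v(s)\,\rmd s\le\tfrac12\norm{\Delta}_{\calI_{\max}}.
\end{equation}
Taking $\theta_0=\theta_\star$, we see that a cover of either type contains a
density $p_\circ$ with $\dH(p_\circ,p_\star)\le\e$. This is the only covering
property we need.

\subsubsection{Hellinger Control of Trajectory Measures}

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$ and $0\le\e\le\frac12\sqrt{\delta/m}$. For either type of
cover, the following hold.
\begin{enumerate}[label=\textbf{(\alph*).}]
\item The event $\calE:=\{\dH^2(\hat\theta,\theta_\star)\le3L/m\}$ has probability
at least $1-\delta$.
\item If $\calP$ is log-concave, then on $\calE$,
\[
\sup_{\theta\in\conv\{\theta_\star,\hat\theta\}}\dH^2(\theta,\theta_\star)\le\frac{6L}{m}.
\]
\end{enumerate}
\end{thm}

\begin{rmk}
Theorem~\ref{thm:main} contains \cite[Theorem~3.6]{SZZMT}. Indeed,
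$\delta/(2\sqrt{2m})\le\frac12\sqrt{\delta/m}$, the right side of \eqref{eq:old_a}
is at least $3L/m$, and the right side of \eqref{eq:old_b} is at least $6L/m$.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a).}
Put $P:=p_\star^{\otimes m}$, $Q:=p_\circ^{\otimes m}$, and
$\calF:=\{q\in\calP_\e\mid\dH^2(q,p_\star)>3L/m\}$. At any dataset in $\calE^c$,
the likelihood is maximized by some $q\in\calF$, so $Q\le q^{\otimes m}$ for that
$q$. Hence, pointwise on $\calE^c$,
\[
P\le(\sqrt P-\sqrt Q)^2+2\sqrt{PQ}
\le(\sqrt P-\sqrt Q)^2+2\sum_{q\in\calF}\sqrt{P\,q^{\otimes m}}.
\]
We integrate, and use $1-\rho^m\le m(1-\rho)$ and $\rho^m\le e^{-m(1-\rho)}$:
\[
\mathbb{P}(\calE^c)
\le2\bigl(1-\rho(p_\star,p_\circ)^m\bigr)+2\sum_{q\in\calF}\rho(p_\star,q)^m
\le m\e^2+2Ne^{-3L/2}.
\]
Since $2Ne^{-L}=\delta$ and $e^{-L}\le1/2$, this is at most
$\delta/4+\delta/\sqrt2<\delta$.

\medskip\noindent\textbf{(b).}
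Fix $\theta_0,\theta_1\in\Theta$ and $s\in(0,1)$. Log-concavity, followed by the
AM--GM inequality with weights $\frac1{2-s}$ and $\frac{1-s}{2-s}$, gives almost
everywhere
\[
h_0h_s+(1-s)h_1^2\ \ge\ h_0^{2-s}h_1^s+(1-s)h_1^2\ \ge\ (2-s)\,h_0h_1.
\]
We integrate to get
$\rho(\theta_0,\theta_s)+1-s\ge(2-s)\rho(\theta_0,\theta_1)$, that is,
\begin{equation}\label{eq:segment}
\dH^2(\theta_0,\theta_s)\le(2-s)\,\dH^2(\theta_0,\theta_1).
\end{equation}
This also holds trivially at $s=0$ and $s=1$. Now take $\theta_0=\theta_\star$ and
$\theta_1=\hat\theta$.
\end{proof}

\subsubsection{From Hellinger Distance to the Fisher-weighted Metric}

We turn to the companion result. Fix a segment
$\conv\{\theta_0,\theta_1\}\subseteq\Theta$ on which $\calI(\theta)\succ0$. The
moment constants $B_1,B_2$ of \cite{SZZMT} are the smallest numbers such that, for
all $\theta$ on the segment and all $u\in\R^d$,
\begin{equation}\label{eq:moments}
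\norm{u^\top\nabla\log p_\theta}_{L^4(p_\theta)}\le B_1\norm{u}_{\calI(\theta)},\qquad
\norm{u^\top(\nabla^2\log p_\theta)u}_{L^2(p_\theta)}\le B_2\norm{u}_{\calI(\theta)}^2.
\end{equation}
We combine them into $K=K(\theta_0,\theta_1):=B_1^2+2B_2$.

\begin{prop}\label{prop:local}
Suppose that $K<\infty$ and
\begin{equation}\label{eq:radius}
\sup_{s\in[0,1]}\dH(\theta_0,\theta_s)\le\frac1{7K}.
\end{equation}
Then for \emph{every} $t\in[0,1]$,
\begin{equation}\label{eq:local}
\frac3{16}\norm{\Delta}^2_{\calI(\theta_t)}\le\dH^2(\theta_0,\theta_1)
\le\frac5{16}\norm{\Delta}^2_{\calI(\theta_t)}.
\end{equation}
\end{prop}

\begin{rmk}
Proposition~\ref{prop:local} contains \cite[Proposition~3.9]{SZZMT}. That result
assumes \eqref{eq:radius} with the radius $1/(16\sqrt2\max\{B_1^2,B_2\})$, which is
smaller than ours because $21<16\sqrt2$. (If $K=\infty$, that radius is zero and
forces $\Delta=0$.) Its part (a) is the average of \eqref{eq:local} against
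$2(1-t)\,\rmd t$. Its part (b) is \eqref{eq:local} at $t=0$, with the weaker
constants $3/32$ and $15/32$, under the additional hypothesis
\begin{equation}\label{eq:FIradius}
\sup_{s\in[0,1]}\norm{\calI(\theta_0)^{-1/2}\calI(\theta_s)\calI(\theta_0)^{-1/2}-I_d}_{\mathrm{op}}\le\tfrac12.
\end{equation}
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $H:=\dH(\theta_0,\theta_1)$ and $V:=\sup_sv(s)$, which is finite because
$\calI\preceq\calI_{\max}$. We have
$\ddot h_s=(\frac14\dot\ell_s^2+\frac12\ddot\ell_s)h_s$, so \eqref{eq:moments} with
$u=\Delta$ and \eqref{eq:speed} give
\begin{equation}\label{eq:accel}
\norm{\ddot h_s}_{L^2}\le\bigl(\tfrac14B_1^2+\tfrac12B_2\bigr)\norm{\Delta}^2_{\calI(\theta_s)}
=Kv(s)^2\le KV^2.
\end{equation}
For $0\le a\le t\le b\le1$, we have
$h_b-h_a-(b-a)\dot h_t=\int_a^b\int_t^s\ddot h_w\,\rmd w\,\rmd s$. Minkowski's
inequality and $\int_a^b|s-t|\,\rmd s\le\frac12(b-a)^2$ therefore yield
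\begin{equation}\label{eq:chord}
\bigl|\dH(\theta_a,\theta_b)-(b-a)v(t)\bigr|\le\tfrac12KV^2(b-a)^2.
\end{equation}

We first show that $x:=KV$ is less than $1$. Otherwise each $t$ lies in an interval
$[a,b]\subseteq[0,1]$ of length $1/x$. By \eqref{eq:radius} and the triangle
inequality, $K\dH(\theta_a,\theta_b)\le\frac27$. Multiplying \eqref{eq:chord} by
$K$ then gives $v(t)/V\le\frac27+\frac12<1$ for all $t$, contrary to the definition
of $V$.

Now take $[a,b]=[0,1]$, so that $|H-v(t)|\le xV/2$ for all $t$. In particular
$H\ge(1-x/2)V$, and hence $x-x^2/2\le KH\le\frac17$. The left side increases on
$[0,1]$ and equals $\frac{11}{72}>\frac17$ at $x=\frac16$, so $x<\frac16$. It
follows that $|H-v(t)|\le V/12\le H/11$, and thus
\[
\tfrac34v(t)^2\le\bigl(\tfrac{11}{12}\bigr)^2v(t)^2\le H^2
\le\bigl(\tfrac{11}{10}\bigr)^2v(t)^2\le\tfrac54v(t)^2.
\]
By \eqref{eq:speed}, this is \eqref{eq:local}.
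\end{proof}

\subsection{A Shorter Localization Framework}

We now combine the two results. Following \cite{SZZMT}, we call $\calP$
\emph{$(\gamma_1,\gamma_2)$-identifiable} if every $\theta\in\Theta$ with
$\dH(\theta,\theta_\star)\le\gamma_1$ satisfies
$\norm{\theta-\theta_\star}\le\gamma_2\dH(\theta,\theta_\star)$.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, suppose that on $\calE$ we have
$\calI\succ0$ along $\conv\{\theta_\star,\hat\theta\}$ and
$K(\theta_\star,\hat\theta)\le\bar K$. Suppose also that one of the following
holds:
\begin{enumerate}[label=(\roman*)]
\item $\calP$ is log-concave and $m\ge294\bar K^2L$;
\item $\calP$ is $(\gamma_1,\gamma_2)$-identifiable and
$m\ge\max\{3\gamma_1^{-2},\,37\bar K^2\gamma_2^2\lambda_{\max}(\calI_{\max})\}\,L$.
\end{enumerate}
Then, with probability at least $1-\delta$,
\[
\norm{\hat\theta-\theta_\star}^2_{\bar\calI(\theta_\star)}\le\frac{16\log(2N/\delta)}{mT}.
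\]
\end{cor}

\begin{proof}
We work on $\calE$, with $\theta_0=\theta_\star$ and $\theta_1=\hat\theta$. In case
(i), Theorem~\ref{thm:main}(b) gives $\dH^2(\theta_0,\theta_s)\le6L/m$. In case
(ii), $\dH(\hat\theta,\theta_\star)\le\gamma_1$, so \eqref{eq:length} gives
$\dH^2(\theta_0,\theta_s)\le\frac14\lambda_{\max}(\calI_{\max})\gamma_2^2\cdot3L/m$.
In each case the bound is at most $1/(49\bar K^2)$, so \eqref{eq:radius} holds.
Then \eqref{eq:local} at $t=0$ gives
$\norm{\Delta}^2_{\calI(\theta_\star)}\le\frac{16}3\cdot\frac{3L}m$.
\end{proof}

Since $K^2\le9\max\{B_1^4,B_2^2\}$, this is the final result of the framework in
\cite[Section~3.4]{SZZMT}, under only the sample size requirements of its Steps
1--3. Step 4 there verifies \eqref{eq:FIradius}. It takes a separate argument in
each case study and places further conditions on $m$, and it can now be omitted.

\section{Case Study: A Two-State Markov Chain}
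\label{sec:case}

We illustrate the shorter argument on the example of \cite[Section~3.3]{SZZMT}. A
two-state chain with a fixed initial law stays in place with probability
$\theta\in[\nu,1-\nu]$, where $0<\nu<1/2$. Put $n:=T-1\ge1$,
$\sigma^2:=\theta(1-\theta)$, and $\sigma_\star^2:=\theta_\star(1-\theta_\star)$.
The indicators $X_1,\dots,X_n$ of staying are i.i.d.\ Bernoulli$(\theta)$, so the
family is log-concave and $\calI(\theta)=n/\sigma^2$. A max FI cover at resolution
$\e=\frac12\sqrt{\delta/m}$ has $L\lesssim\log(mT/(\nu\delta))$.

\paragraph{Estimate $K$.}
With $\xi_j:=(X_j-\theta)/\sigma^2$, the first two derivatives of the
log-likelihood are $\sum_j\xi_j$ and $-\sum_j\xi_j^2$. We have $\E\xi_j=0$,
$\E\xi_j^2=\sigma^{-2}$, and $\E\xi_j^4\le\sigma^{-6}$. Hence both
$\E(\sum_j\xi_j)^4$ and $\E(\sum_j\xi_j^2)^2$ are at most
$(3+1/(n\sigma^2))\,\calI(\theta)^2$. On the interval
$\Theta':=\{\theta\in\Theta\mid|\theta-\theta_\star|\le\sigma_\star^2/2\}$ used in
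\cite{SZZMT}, we have $\sigma^2\ge\sigma_\star^2/2$. Every segment in $\Theta'$
therefore satisfies $K^2\le\bar K^2:=27+18/(n\sigma_\star^2)$.

\paragraph{Final result.}
Suppose that $m\ge294\bar K^2L$ and that $\calE$ holds. Let $\theta_1$ be the point
of $\conv\{\theta_\star,\hat\theta\}\cap\Theta'$ farthest from $\theta_\star$. By
Theorem~\ref{thm:main}(b), Proposition~\ref{prop:local} applies to
$\conv\{\theta_\star,\theta_1\}$ and gives
\[
|\theta_1-\theta_\star|^2\le\frac{32\sigma_\star^2L}{mn}<\frac{\sigma_\star^4}{4}.
\]
The strict inequality forces $\theta_1=\hat\theta$. Thus
$|\hat\theta-\theta_\star|^2\lesssim\sigma_\star^2L/(mT)$ with probability at least
$1-\delta$, as soon as $m\gtrsim L$ and $mT\gtrsim L/\sigma_\star^2$. Up to
logarithms, the original framework requires $m\gtrsim\sigma_\star^{-4}$ here, while
the direct binomial analysis in \cite{SZZMT} requires $mT\gtrsim\sigma_\star^{-2}$.

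\section{Conclusion}
\label{sec:conclusion}

Hellinger localization needs only one probabilistic estimate, namely
Theorem~\ref{thm:main}(a). Control of the whole segment follows deterministically
from \eqref{eq:segment}, and stability of the Fisher norm follows from the moment
conditions. We leave two of the questions raised in \cite{SZZMT} untouched:
\begin{enumerate}[label=(\alph*)]
\item \emph{The exact MLE:} our proof sums over a finite cover, and so applies to
the discretized estimator only.
\item \emph{Families that are not log-concave:} case (ii) of
Corollary~\ref{cor:rate} retains the factor $\lambda_{\max}(\calI_{\max})$, which
typically grows with $T$.
\end{enumerate}

\appendix

\section{Additional Details for Vanishing Densities}
\label{sec:zeros}

If the support of $p_\theta$ depends on $\theta$, we set $\dot h_s=\ddot h_s=0$
wherever $h_s=0$. This leaves \eqref{eq:speed} and \eqref{eq:accel} unchanged. It
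remains to check, for a.e.\ $z$, that $h$ is an indefinite integral of $\dot h$
and, when $K<\infty$, that $\dot h$ is an indefinite integral of $\ddot h$.

Fix $z$, and let $U:=\{s\in[0,1]\mid h_s(z)>0\}$, a relatively open set. Suppose
that $f$ is $C^1$ on $U$ and zero off $U$, that $\int_U|f'|<\infty$, and that within
each component of $U$, $f$ tends to zero at any endpoint not in $U$. Summing over
components then gives $f(b)-f(a)=\int_{[a,b]\cap U}f'$ for all $a\le b$.

For $f=h$, the endpoint condition holds by continuity, and integrability holds for
a.e.\ $z$ by \eqref{eq:speed} and Tonelli's theorem. For $f=\dot h$, Tonelli's
theorem with \eqref{eq:accel} and \eqref{eq:moments} shows that, for a.e.\ $z$,
\[
\int_U\ddot h_s^2\,\rmd s<\infty,\qquad
\int_U\frac{\dot h_s^4}{h_s^2}\,\rmd s=\frac1{16}\int_U\dot\ell_s^4\,p_{\theta_s}\,\rmd s<\infty.
\]
The first bound gives integrability, and shows that $\dot h$ has a finite limit $c$
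at any endpoint $s_0\notin U$ of a component. If $c\neq0$, then
$\dot h_s^4/h_s^2\sim c^2/(s-s_0)^2$ near $s_0$, contradicting the second bound.
Hence $c=0$, as required.

\end{document}
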